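# How Many Cells Must Be Sequenced? A Sharp Identifiability Threshold for the Strong Product Model with Hidden Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong product model separates the interactions of genes within a cell from their interactions across cells. It assumes that every interacting cell appears in the dataset, whereas an experiment sequences only a small part of a tissue. We determine how many cells are needed for the separation to survive. With $q$ genes and generic parameters, the critical fraction of the tissue is $1/(\lfloor q/2\rfloor+1)$, up to a bounded number of cells. Below it, a continuum of gene networks explains the observed distribution equally well. Above it, the smallest explanation recovers both gene networks and the number of missing cells. We give the exact threshold for having finitely many explanations, and prove that at most one further cell is needed for uniqueness.

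## 1 INTRODUCTION

A single-cell RNA-sequencing (scRNA-seq) experiment records a matrix with one row per sequenced cell and one column per gene. Genes can influence each other inside a cell, and they can also do so by signalling to other cells. The strong product model of Andrew et al. (2025) assigns a separate graph to each mechanism.

However, most of the cells with which a sequenced cell interacted are never sequenced. Suppose gene X in an observed cell affects a hidden neighbor, which in turn affects gene Y in the original cell. This looks like a within-cell interaction between X and Y, although both steps were between cells. Hidden rows therefore mix the two graphs that the model is meant to separate.

In this paper, we ask when this mixing can be undone. We find that hidden cells may greatly outnumber observed ones: each observed cell can account for about $q/2$ hidden cells, and no more.

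## 2 BACKGROUND

With rows-first vectorization, the strong product model is

$$\mathrm{vec}[X]\sim\mathcal N\big(0,(\Psi_1\otimes\Theta+I\otimes\Psi_{2,w})^{-1}\big).$$

Here $\Psi_1$ is the row graph, $\Theta$ is the between-row column graph, and $\Psi_{2,w}$ is the within-row column graph. All three are positive definite. When every row is observed and $\Psi_1$ is not a multiple of $I$, Andrew et al. (2025, Proposition 1) show that the column parameters are identified up to

$$\overline\Theta=c_2\Theta,\qquad \overline\Psi_{2,w}=\Psi_{2,w}+c_1\Theta. \tag{1}$$

Hidden rows are harmless in a Kronecker product model, because marginalization preserves the column factor. A marginal of a strong product, in contrast, is generally not a strong product.

General methods for hidden variables do not reach our regime. The sparse-plus-low-rank approach (Chandrasekaran et al., 2012) needs the hidden variables to have a low-rank effect. Here their effect generically has full rank once half the rows are hidden. One can also pass to a tensor decomposition and seek uniqueness results for that (Kruskal, 1977; Domanov & De Lathauwer, 2015). This discards much of the structure, as we quantify in Section 5.3.

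The closest statistical analogue is factor analysis. There, the bound of Ledermann (1937) governs generic local identifiability (Shapiro, 1985) and, when strict, global identifiability (Bekker & ten Berge, 1997). The same bound arises for hidden nodes of physical networks (Nguyen & Vu, 2026). We obtain its counterpart for the strong product.

Our problem reduces to interpolating a symmetric rational matrix function from values taken at *unknown nodes* and multiplied by *unknown gains*. With known nodes and gains, this is classical (Antoulas et al., 1990). We borrow that theory's Hankel matrices (Ho & Kalman, 1966) and minimal polynomial bases (Forney, 1975). The dimension count for the known case, which we rederive in Lemma 2, corresponds to a secant-variety computation of Abrescia (2008). Lemma 3 resembles the maximal rank theorems for disjoint rational curves of Ballico and Ellia (1985). Section 4.7 adapts the stress argument of Connelly (2005).

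## 3 OUR CONTRIBUTIONS

We give a necessary and sufficient condition for the two column graphs to be generically determined up to finitely many possibilities (Theorem 1). It holds for all dimensions, with no exceptional cases. We prove that one more observed row gives uniqueness (Section 4.6). When there are at least four more observed rows than columns, strict inequality in the condition already suffices (Section 4.7). Finally, we show that finite ambiguity does occur, and that some restriction on the size of a competing model is necessary (Section 5).

## 4 METHODOLOGY

We state the result in Section 4.2 and turn it into an interpolation problem in Section 4.3. Sections 4.4 and 4.5 analyze the derivative of this problem. Sections 4.6 and 4.7 pass from the derivative to global statements.

### 4.1 Notation

There are $m\ge1$ observed rows, $h\ge0$ hidden rows, and $q\ge2$ columns. Put

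$$n=q-1,\qquad \kappa=\lfloor q/2\rfloor,\qquad k=\kappa m-h.$$

We write $x_+=\max(x,0)$. The space $\mathbb S^m$ consists of the complex symmetric $m\times m$ matrices, and $\mathcal R_d$ of the complex polynomials of degree less than $d$. Bars mark competing parameters, primes mark derivatives of functions, and dots mark first-order variations.

Divide $h$ as evenly as possible into the $m$ parts $e_a=\lfloor(h+a-1)/m\rfloor$, and define

$$c(m,h)=\sum_{1\le a\le b\le m}(n-e_a-e_b)_+=
\begin{cases}(m+1)k_+,& q\text{ odd},\\[2pt] \sum_{i=0}^m(k-i)_+,& q\text{ even}.\end{cases} \tag{2}$$

We abbreviate this to $c$. It is nondecreasing in $m$ and nonincreasing in $h$.

### 4.2 The Strong Product Model with Hidden Rows

Following Andrew et al. (2025), diagonalize the column parameters simultaneously by congruence:

$$\Theta=\sum_{j=1}^q g_jp_jp_j^T,\qquad \Psi_{2,w}=\sum_{j=1}^q g_j\mu_jp_jp_j^T.$$

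The *nodes* $\mu_j$ are the eigenvalues of $\Theta^{-1}\Psi_{2,w}$. The *gains* $g_j>0$ may be chosen freely by rescaling the basis $p_1,\dots,p_q$. Rotating the hidden rows does not affect the observed ones, so we may write

$$\Psi_1=\begin{pmatrix}A&U\\U^T&-\mathrm{diag}(\tau_1,\dots,\tau_h)\end{pmatrix},\qquad U=(u_1,\dots,u_h).$$

The vectors $Xp_j$ are independent, with precisions $g_j(\Psi_1+\mu_jI)$. Taking Schur complements, the observed rows have precision $\sum_jS_j\otimes p_jp_j^T$, where

$$S_j=g_jF(\mu_j),\qquad F(z)=zI+A-\sum_{i=1}^h\frac{u_iu_i^T}{z-\tau_i}. \tag{3}$$

An *explanation* is a strong product model with **at most $h$ hidden rows** that gives the observed rows this same distribution. Two explanations are *equivalent* if they satisfy (1).

A statement is *generic* if it holds outside the zero set of a nonzero polynomial in $(\mu,A,U,\tau)$. This allows sparse column graphs: for any prescribed pair of column graphs, a generic statement holds for almost all choices of their diagonal and edge weights, and almost all $\Psi_1$. Indeed, a nonzero polynomial in $\mu$, multiplied over all orderings of the nodes, is a rational function of $(\Theta,\Psi_{2,w})$. It is nonzero on some diagonal pair, and hence on almost every pair with the prescribed supports.

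**Theorem 1.** *For a generic strong product model, the following hold.*

1. *If $c(m,h)<2(q-1)$, there is a continuum of inequivalent explanations.*
2. *If $c(m,h)\ge2(q-1)$, there are finitely many explanations up to equivalence, and each has exactly $h$ hidden rows.*
3. *All explanations are equivalent if either*
   - *(a) $m\ge2$ and $c(m-1,h)\ge2(q-1)$, or*
   - *(b) $m\ge q+4$ and $c(m,h)>2(q-1)$.*

The number $c$ counts the constraints that the matrices $S_j$ would satisfy if the nodes and gains were known. After allowing for (1), there are $2(q-1)$ unknown nodes and gains. The main work is to show that the constraints act on these unknowns with full rank.

By part 2, we need not know $h$ in advance. It is the smallest number of hidden rows that fits the observed distribution.

**Corollary 1.** *Generically, there is a continuum of inequivalent explanations if $m\le h/\kappa$, and only one equivalence class if $m\ge h/\kappa+3$.*

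*Proof.* In the first case $c=0$. In the second, $m-1\ge2$ and $\kappa(m-1)-h\ge2\kappa$. Formula (2) then gives $c(m-1,h)\ge3n$ for either parity of $q$. □

### 4.3 Reduction to Interpolation

**Lemma 1.** *Suppose no two $S_j$ are proportional. After reordering and rescaling its basis, any explanation has $\bar p_j=p_j$ and $\bar S_j=S_j$ for all $j$.*

*Proof.* Let $P,\bar P$ have the two bases as columns, and put $C=P^{-1}\bar P$. Equality of the observed precisions gives $(C^{-T})_{jl}S_j=C_{jl}\bar S_l$ for all $j,l$. If $C_{jl}\ne0$, the nonzero matrix $\bar S_l$ is thus proportional to $S_j$. Each column of the invertible matrix $C$ therefore has exactly one nonzero entry. □

The hypothesis is generic for $m\ge2$, as it holds when $U=0$, the nodes are distinct, and $A$ is not a multiple of $I$.

The substitution

$$(g_j,\mu_j,\Psi_1)\mapsto\big(g_j/g_1,\ g_1(\mu_j-\mu_1),\ g_1(\Psi_1+\mu_1I)\big)$$

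preserves every $S_j$. Setting positivity aside, we use it to normalize $g_1=1$ and $\mu_1=0$. Two models with the same basis are then equivalent exactly when they share

$$t=(g_2,\dots,g_q,\mu_2,\dots,\mu_q).$$

Let $\mathcal P_m$ be the set of complex $(t,A,U,\tau)$ with all $g_j\ne0$ and all $\mu_j\ne\tau_i$. It is smooth and irreducible, and (3) defines a regular map

$$\phi:\mathcal P_m\to(\mathbb S^m)^q.$$

By Lemma 1, every explanation lies in the fiber of $\phi$ through the true model. An explanation with fewer hidden rows is padded with vectors $u_i=0$. Since we may choose the true gains, it suffices to study generic points of $\mathcal P_m$.

We use two standard facts about a regular map from a smooth irreducible complex variety (Hartshorne, 1977, Exercise II.3.22 and Corollary III.10.7).

- **(G1)** Given a dense Zariski-open subset of the domain, every irreducible component of a generic fiber meets it.
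- **(G2)** The derivative has the same image at all points of a generic fiber, namely the tangent space to the closure of the map's image.

### 4.4 Counting the Constraints

Suppose the nodes are distinct, and put $\pi(z)=\prod_j(z-\mu_j)$. Every linear functional on $(\mathbb S^m)^q$ has the form

$$\ell_\Phi(\dot S)=\sum_j\mathrm{tr}[\Phi_j\dot S_j],\qquad \Phi_j=\frac{\Phi(\mu_j)}{g_j\pi'(\mu_j)},$$

for a unique symmetric matrix polynomial $\Phi$ of degree at most $n$. For $r\in\mathcal R_q$, Lagrange interpolation gives

$$\sum_j\frac{r(\mu_j)}{\pi'(\mu_j)}=[z^n]\,r,\qquad \sum_j\frac{r(\mu_j)}{\pi'(\mu_j)(\tau-\mu_j)}=\frac{r(\tau)}{\pi(\tau)}, \tag{4}$$

where $[z^n]\,r$ is the coefficient of $z^n$.

Let $\mathcal K$ be the space of $m\times m$ polynomial matrices whose column $a$ has degree at most $e_a$. Let $\mathcal F$ be the space of symmetric matrices $f$ with $f_{ab}\in\mathcal R_{n-e_a-e_b}$, so that $\dim\mathcal F=c$. We say that $K\in\mathcal K$ *fits* $(U,\tau)$ if $\det K$ has degree $h$ with distinct roots $\tau_1,\dots,\tau_h$, each $u_i\neq0$, and $u_i^TK(\tau_i)=0$.

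**Lemma 2.** *A generic $(U,\tau)$ is fitted by some $K$, and a generic $K$ fits some $(U,\tau)$. If $K$ fits, the functionals annihilating all variations of $(A,U,\tau)$ are exactly the $\ell_\Phi$ with $\Phi=KfK^T$ and $f\in\mathcal F$.*

*Proof.* Seek $K$ as $\mathrm{diag}(z^{e_a})$ plus a matrix whose row $b$ has entries in $\mathcal R_{e_b}$. For each column, the conditions $u_i^TK(\tau_i)=0$ are $h$ linear equations in $h$ unknowns. The system is generically invertible, since it is block Vandermonde when $e_b$ of the $u_i$ equal the $b$th coordinate vector for each $b$. The solution lies in $\mathcal K$ because $e_b-1\le e_a$. Its determinant is monic of degree $h$ and vanishes at each $\tau_i$.

Conversely, a generic $K$ has a determinant with $h$ distinct nonzero roots, as diagonal examples show. Take the $u_i$ to be its left null vectors at these roots.

By (4), $\ell_\Phi$ annihilates variations of $A$ exactly when $\deg\Phi<n$. The $i$th hidden row contributes $u_i^T\Phi(\tau_i)u_i/\pi(\tau_i)$ to $\ell_\Phi(S)$. Its variations are therefore annihilated exactly when

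$$\Phi(\tau_i)u_i=0,\qquad u_i^T\Phi'(\tau_i)u_i=0. \tag{5}$$

Every $KfK^T$ satisfies these conditions.

Now suppose $\Phi$ satisfies them, and set $f=K^{-1}\Phi K^{-T}$. At $\tau_i$, the matrix $K^{-1}$ has a simple pole with residue of the form $w_iu_i^T$. Conditions (5) cancel both the double and the simple pole of $f$, so $f$ is a polynomial. Since $\deg\det K=\sum e_a$, the matrix $K\,\mathrm{diag}(z^{-e_a})$ has an invertible limit at infinity. Hence $\deg f_{ab}<n-e_a-e_b$. □

Pairing these functionals with variations of the gains and nodes gives, up to nonzero factors, the map

$$M:\mathcal F\to\mathbb C^{2n},\qquad f\mapsto\big(\mathrm{tr}[\Phi F](\mu_j),\ \mathrm{tr}[\Phi F'](\mu_j)\big)_{j=2}^q.$$

At a fitted point with distinct nodes, we thus have

$$\mathrm{rank}\,d\phi=q\dim\mathbb S^m-c+\mathrm{rank}\,M. \tag{6}$$

Moreover, $\ker d\phi\subseteq\ker dt$ exactly when $M$ is onto.

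*Proof of Theorem 1, part 1.* If $c<2n$, then $M$ is not onto. Near a generic real point, $\phi$ has constant rank, so its real fiber is a manifold with tangent space $\ker d\phi$. This fiber contains a curve through the point along which $t$ varies. After undoing the normalization, nearby points on the curve remain positive definite. They give a continuum of inequivalent explanations. □

### 4.5 Independence of the Constraints

When the hidden rows are weakly coupled to the observed ones, $F$ is close to $zI+A$. This leads us to the following map.

**Lemma 3.** *Let $m\ge3$ and $c\ge2n$. For generic $K\in\mathcal K$ and $A_1,A_2\in\mathbb S^m$, the map*

$$L:\mathcal F\to\mathcal R_n^2,\qquad f\mapsto\big(\mathrm{tr}[A_1KfK^T],\ \mathrm{tr}[A_2KfK^T]\big)$$

*is onto.*

One example suffices. We construct it by sharing the coefficients of each $f_{ab}$ between the indices $a$ and $b$, which is a network flow problem.

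*Proof.* **Step 1: degeneration.** Take $A_1,A_2$ diagonal, and let $\alpha_a\in\mathbb C^2$ hold their $a$th diagonal entries. Let $l_a=z-z_a$, with distinct $z_a$ to be chosen later. Set $K_{aa}=l_a^{e_a}$ and $K_{ab}=\varepsilon Y_{ab}$ for $a\ne b$, where $\deg Y_{ab}\le e_b$.

Rescale the off-diagonal entries of $f$ by $1/\varepsilon$ and let $\varepsilon\to0$. The limiting map has image $\sum_{a\le b}\mathcal R_{n-e_a-e_b}G_{ab}$, where

$$G_{aa}=\alpha_al_a^{2e_a},\qquad G_{ab}=\alpha_al_a^{e_a}Y_{ab}+\alpha_bl_b^{e_b}Y_{ba}.$$

It suffices to make this limiting map onto.

**Step 2: sharing.** We use only the indices with $x_a:=n/2-e_a\ge0$. Let there be $m_0$ of them, and put $\sigma=\sum x_a$. Pairs involving any other index contribute nothing to (2), so $c=(m_0+1)\sigma$.

We seek integers $s_{ab}\ge0$, for $a\ne b$, with

$$s_{ab}+s_{ba}\le n-e_a-e_b,\qquad \sum_{b\ne a}s_{ab}\le e_a, \tag{7}$$

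such that the numbers $w_a=n-2e_a+\sum_{b\ne a}s_{ab}$ sum to at least $2n$. Maximizing this sum is a bipartite flow problem, from pairs to indices, with integer capacities. It has an integer optimum, so a real solution is enough.

Start with $s_{ab}=x_b$. For each $a$, scale these values down just enough to meet the second constraint in (7). Then $w_a=x_a+\min(\sigma,n/2)$, and there are three cases.

- If $\sigma\le n/2$, then $\sum w_a=c\ge2n$.
- If $\sigma>n/2$ and $m_0\ge3$, then $\sum w_a=\sigma+m_0n/2>2n$.
- If $m_0\le2$, some index was discarded. As the $e_a$ differ by at most one, every retained $x_a\le1/2$, so $c\le3$. This forces $n=1$, $m_0=2$ and $\sigma=1$, giving $\sum w_a=2n$.

**Step 3: realizing the shares.** Put $V_a(w)=\alpha_al_a^{n-w}\mathcal R_w$. The diagonal generators supply $V_a(n-2e_a)$. We process the pairs $\{a,b\}$ one at a time. If $V_a(w)$ and $V_b(\tilde w)$ have been supplied so far, choose

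$$Y_{ab}=l_a^{\,n-e_a-w-s_{ab}},\qquad Y_{ba}=l_b^{\,n-e_b-\tilde w-s_{ba}},$$

except that an entry whose share is zero is set to zero. By (7), the exponent in a nonzero $Y_{ab}$ lies between $0$ and $e_a-1\le e_b$, so the choice is allowed.

Let $r\in\mathcal R_{n-e_a-e_b}$. Both terms of $rG_{ab}$ have degree below $n$. Modulo $V_a(w)$ and $V_b(\tilde w)$, they depend only on $r$ modulo $l_a^{s_{ab}}$ and $l_b^{s_{ba}}$, respectively. By (7) and the Chinese remainder theorem, these two residues can be prescribed independently. The image therefore contains $V_a(w+s_{ab})$ and $V_b(\tilde w+s_{ba})$. After the last pair, it contains every $V_a(w_a)$.

**Step 4: spanning.** Each $w_a\le n$. Decrease the $w_a$, which only shrinks these spaces, until they sum to $2n$. Let $*$ be the first index at which their partial sum exceeds $n$. Choose $\alpha_a=(1,0)$ for $a<*$, $\alpha_*=(1,1)$, and $\alpha_a=(0,1)$ for $a>*$.

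Represent a functional $(\lambda_1,\lambda_2)$ on $\mathcal R_n^2$ by the polynomials $v_i(y)=\lambda_i((z-y)^{n-1})$. It annihilates $V_a(w_a)$ exactly when $\alpha_a\cdot(v_1,v_2)$ vanishes to order at least $w_a$ at $z_a$.

The conditions for $a\ne*$ say that $v_i\in E_i$, where $E_1,E_2\subseteq\mathcal R_n$ consist of the multiples of $\prod_{a<*}l_a^{w_a}$ and $\prod_{a>*}l_a^{w_a}$. These products are coprime, each has degree at most $n$, and their total degree is $2n-w_*\ge n$. Hence $E_1\cap E_2=0$ and $\dim(E_1\oplus E_2)=w_*$.

Choose $z_*$ away from the other $z_a$ and from the roots of the nonzero Wronskian of $E_1\oplus E_2$. The remaining condition then forces $v_1+v_2=0$, so $v_1=v_2=0$. Thus the $V_a(w_a)$ span $\mathcal R_n^2$. □

**Lemma 4.** *If $c\ge2n$, then $\ker d\phi\subseteq\ker dt$ at a generic point.*

*Proof.* Since $c(1,h)\le n$, we have $m\ge2$.

First let $m\ge3$, and take a generic triple from Lemma 3. Write $A_1=C^TC$, replace $K$ by $CK$, and set $A=C^{-T}A_2C^{-1}$. Then $L(f)=(\mathrm{tr}\,\Phi,\mathrm{tr}[A\Phi])$. Take $(U,\tau)$ fitted by $K$, and choose distinct nodes.

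The same $K$ fits $(\varepsilon U,\tau)$ for every $\varepsilon\ne0$. As $\varepsilon\to0$, the map $M$ tends to

$$f\mapsto\big(\mathrm{tr}[(\mu_jI+A)\Phi(\mu_j)],\ \mathrm{tr}\,\Phi(\mu_j)\big)_{j=2}^q. \tag{8}$$

This is $L$ followed by an isomorphism, so $M$ is onto for small $\varepsilon$. By (6) and lower semicontinuity of rank, it is onto generically.

Now let $m=2$. If $e_2>n/2$ then $c\le1$, and otherwise $c=3(n-h)$. The hypothesis thus gives $q>3h$. It suffices to find one point where $d\phi$ is injective. Take distinct nodes, distinct $\tau_i$, all $g_j=1$, all $u_i=(1,0)^T$, and

$$F=\begin{pmatrix}\varphi&1\\1&z\end{pmatrix},\qquad \varphi=z-\sum_i\frac1{z-\tau_i}.$$

A kernel vector satisfies $\dot F+\dot g_jF+\dot\mu_jF'=0$ at each $\mu_j$. Its $(1,2)$ and $(2,2)$ entries give

$$\dot g_j=-\dot F_{12}(\mu_j),\qquad \dot\mu_j=\mu_j\dot F_{12}(\mu_j)-\dot A_{22}.$$

Its $(1,1)$ entry then says that

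$$\dot F_{11}+(z\varphi'-\varphi)\dot F_{12}-\dot A_{22}\varphi'$$

vanishes at all $q$ nodes. This function is bounded at infinity and has poles of total order at most $3h<q$, so it is zero.

Its triple pole at $\tau_i$ has coefficient $-\tau_i\dot u_{i2}$, and $\tau_i\ne\mu_1=0$. Hence $\dot u_{i2}=0$ and $\dot F_{12}$ is constant. The normalization $\dot g_1=\dot\mu_1=0$ now gives $\dot F_{12}=\dot A_{22}=0$. Thus $\dot t=0$ and $\dot F=0$, and partial fractions show that all remaining variations vanish. □

### 4.6 Finiteness, and Uniqueness with One Spare Row

For $t$ with distinct nodes and any $S\in(\mathbb S^m)^q$, define

$$T_r=\sum_j\frac{\mu_j^r}{\pi'(\mu_j)}\Big(\frac{S_j}{g_j}-\mu_jI\Big)\quad(0\le r<n),\qquad H_t(S)=(T_{r+s})_{0\le r<\kappa,\ 0\le s\le n-\kappa}.$$

If $S=\phi(t,A,U,\tau)$, then (4) gives $T_r=\sum_i\tau_i^ru_iu_i^T/\pi(\tau_i)$. Therefore

$$H_t(S)=O_\kappa\,\mathrm{diag}\big(1/\pi(\tau_i)\big)\,O_{q-\kappa}^T,$$

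where column $i$ of $O_d$ stacks $u_i,\tau_iu_i,\dots,\tau_i^{d-1}u_i$. In particular, the rank of $H_t(S)$ is at most the number of nonzero $u_i$.

If $c>0$, then $h<\kappa m$, so every $e_a\le\kappa\le q-\kappa$. Both $O_\kappa$ and $O_{q-\kappa}$ then contain the transpose of the generically invertible $h\times h$ system from Lemma 2. Thus $H_t(S)$ generically has rank exactly $h$.

*Proof of Theorem 1, part 2.* On a dense open set, the nodes are distinct, $H_t(S)$ has rank $h$, and Lemma 4 applies. By (G1), each component of a generic fiber meets this set. Hence $dt$ vanishes along the component, and $t$ is constant on it.

The fiber therefore carries finitely many values $\bar t$. Each has distinct nodes and satisfies

$$\mathrm{rank}\,H_{\bar t}(S)=h. \tag{9}$$

This also excludes explanations with fewer than $h$ hidden rows. □

*Proof of Theorem 1, part 3(a).* Call a point *ambiguous* if its fiber contains a different value of $t$. Such points form a constructible set. Suppose that it is dense in $\mathcal P_m$.

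Deleting the last row and column of $A$, and the last row of $U$, projects $\mathcal P_m$ onto $\mathcal P_{m-1}$. It also deletes the last row and column of each $S_j$. Fix a generic point of $\mathcal P_{m-1}$. Its extensions to $\mathcal P_m$ form an affine space in which ambiguous points are dense.

Any competing value $\bar t$ for an extension also competes for the fixed point. By the proof of part 2, there are finitely many such values. The closed conditions $\mathrm{rank}\,H_{\bar t}(S)\le h$, for these values, cover a dense subset of the affine space. One of them, with $\bar t\ne t$, must therefore hold for *every* extension.

Take the extension in which the last row of $U$ is zero and the last row of $A$ is $(0,\dots,0,\theta)$. Up to permutations, $H_{\bar t}(S)$ is the direct sum of a matrix of rank $h$, by (9), and a scalar Hankel matrix. The latter must vanish, which means that

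$$\sum_j\frac{\bar\mu_j^r}{\bar\pi'(\bar\mu_j)}\Big(\frac{g_j(\mu_j+\theta)}{\bar g_j}-\bar\mu_j\Big)=0\qquad(0\le r<n).$$

This Vandermonde system has rank $q-1$, and by (4) its kernel consists of the constant vectors. The bracket thus equals its value $\theta$ at $j=1$. As $\theta$ is arbitrary, $\bar g_j=g_j$ and $\bar\mu_j=\mu_j$ for all $j$, a contradiction. □

### 4.7 Uniqueness at the Threshold

When $c>2n$, some nonzero functionals annihilate the entire image of $d\phi$. We will use one of them to obtain *linear* equations for the gains and for the products $g_j\mu_j$.

Assume the hypotheses of part 3(b), so that $m\ge n+5$. If $k\ge m-1$, both $m-1$ and $\kappa(m-1)-h$ are at least $\kappa+3$. Then (2) gives

$$c(m-1,h)\ge(\kappa+3)(\kappa+4)/2>4\kappa\ge2n,$$

and part 3(a) applies. We may therefore assume $1\le k\le m-2$. In this range, $k$ of the $e_a$ equal $\kappa-1$ and the rest equal $\kappa$.

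**Lemma 5.** *Under these assumptions, a generic $(K,A_1,A_2)$ admits $f\in\ker L$ for which the entries of $KfK^T$ span $\mathcal R_n$.*

*Proof.* Consider the triples for which $L$ is onto and $\det K\not\equiv0$. Over them, the kernels of $L$ form an irreducible vector bundle of rank $c-2n>0$. On a dense open part of this bundle, the entries of $KfK^T$ span a space of some fixed dimension $n-\delta\ge1$. Suppose $\delta\ge1$, and let $\mathcal J$ be the image of this open part in $\mathcal K\times\mathcal F$.

The bundle has codimension $2n$ in the space of all $(K,A_1,A_2,f)$. For fixed $(K,f)\in\mathcal J$, the equation $L(f)=0$ imposes $2(n-\delta)$ independent conditions on $(A_1,A_2)$. Hence

$$\mathrm{codim}\,\mathcal J\le2\delta\le2n-2. \tag{10}$$

We claim that a generic $(K,f)\in\mathcal J$ has a nonzero entry $f_{ab}$ with $e_a+e_b=n-1$. Such an entry is a constant. For even $q$, all permitted entries are of this kind, and $f\ne0$. For odd $q$, there are $k(m-k)$ such entries, and this number exceeds $2n-2$. For $k=1$ this follows from $c=m+1>2n$, and for $2\le k\le m-2$ it follows from $k(m-k)\ge2(m-2)$. By (10), these entries cannot all vanish on $\mathcal J$, which proves the claim.

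Fix such an $f$ and a nonzero functional $\lambda$ on $\mathcal R_n$. On the space of possible rows of $K$, consider the symmetric bilinear form $Q(\xi,\eta)=\lambda(\xi f\eta^T)$. Its matrix contains the block

$$f_{ab}\,\big(\lambda(z^{r+s})\big)_{0\le r\le e_a,\ 0\le s\le e_b}, \tag{11}$$

so $Q\ne0$.

The equation $\lambda(KfK^T)=0$ says that $Q$ vanishes on the span of the $m$ rows of $K$. This has codimension at least $m$ in $\mathcal K$, since each row must be isotropic. If $\mathrm{rank}\,Q\ge3$, it has codimension at least $2m-1$. To see this, restrict the rows to a nondegenerate three-dimensional subspace, which cannot increase the codimension of a cone. The rows must then lie on a common isotropic line, giving dimension $m+1$ in a space of dimension $3m$.

Fix a space $B$ of functionals of dimension $n-\delta+1$. For each $(K,f)\in\mathcal J$, some nonzero $\lambda\in B$ annihilates $KfK^T$. Up to scale, these $\lambda$ vary in dimension $n-\delta$, so

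$$\mathrm{codim}\,\mathcal J\ge m-(n-\delta).$$

With (10), this gives $m\le n+\delta$. Hence $\delta\ge5$, so $n\ge6$ and $e_a,e_b\ge2$.

We may now choose $B$ to annihilate $1,z,z^{n-2},z^{n-1}$. For nonzero $\lambda\in B$, the first nonzero antidiagonal of (11) has at least three entries, so $\mathrm{rank}\,Q\ge3$. The improved bound gives $2m-1-(n-\delta)\le2\delta$. This implies $m\le n$, a contradiction. Thus $\delta=0$. □

*Proof of Theorem 1, part 3(b).* Use a generic triple from Lemma 5 in the construction of Lemma 4. The change of basis by $C$ preserves the span of the entries of $\Phi$. The limit (8) is onto, so $\ker M$ varies continuously near $\varepsilon=0$. For small $\varepsilon\ne0$, it therefore contains an $f$ for which the entries of $\Phi$ span $\mathcal R_n$.

The corresponding $\ell_\Phi$ annihilates the image of $d\phi$. Its matrices $\Phi_2,\dots,\Phi_q$ are linearly independent, because evaluations at $n$ distinct nodes are independent on $\mathcal R_n$. By (6), $d\phi$ has maximal rank at this point. The annihilators form a vector bundle over the locus of maximal rank, so such a functional also exists at a generic point.

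Fix a generic point and this functional. By (G2), it annihilates the image of $d\phi$ at every point $(\bar t,\bar A,\bar U,\bar\tau)$ of the fiber. Apply it to translations of $\bar A$, and to the variations generated by $(\bar A,\bar U)\mapsto(C\bar AC^T,C\bar U)$ at $C=I$. The latter act by congruence on each $S_j-\bar g_j\bar\mu_jI$. We obtain

$$\sum_j\bar g_j\Phi_j=0,\qquad \sum_j\bar g_j\bar\mu_j\Phi_j=\sum_jS_j\Phi_j.$$

Since $\bar g_1=1$, $\bar\mu_1=0$, and $\Phi_2,\dots,\Phi_q$ are independent, these equations determine $\bar t$. Hence $\bar t=t$. □

## 5 EXAMPLES

We first show that parts 2 and 3 of Theorem 1 describe different situations. We then explain the restriction on the size of an explanation, and evaluate the threshold at the dimensions of a real dataset.

### 5.1 Two Observed Cells

A single hidden cell can fabricate a between-cell graph. For any positive definite $W$, compare

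$$\Psi_1=\begin{pmatrix}2&0&1\\0&2&1\\1&1&3\end{pmatrix},\qquad\Theta=I,\qquad\Psi_{2,w}=W$$

with

$$\overline\Psi_1=\begin{pmatrix}3&0&1\\0&3&1\\1&1&2\end{pmatrix},\qquad\overline\Theta=I-(W+3I)^{-1},\qquad\overline\Psi_{2,w}=W\overline\Theta.$$

Both give the first two rows the precision $I\otimes(W+2I)-\mathbf 1\mathbf 1^T\otimes(W+3I)^{-1}$. The first between-cell graph is empty. The second is complete for generic $W$ on a connected graph. Ambiguity of this kind is itself generic.

**Proposition 1.** *For $m=2$ and every $q\ge2$, a generic model has at least $2^h$ inequivalent explanations.*

For $q\ge3h+1$, Theorem 1 shows that their number is finite. Thus part 2 cannot be strengthened to uniqueness, and part 3(b) needs some condition on $m$.

*Proof.* Generically, $\det F=\det(zI+\Psi_1)/\prod_i(z-\tau_i)$ has $h+2$ simple zeros and $h$ simple poles, all negative. As real $z$ increases, the number of positive eigenvalues of $F(z)$ goes from 0 to 2. It rises by one at each zero, since $F'\succ0$, and falls by one at each pole.

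Between the first and last zeros, the remaining points therefore form $h$ consecutive pairs. Each pair consists of a pole $\tau_i$ and a zero $\zeta_i$. The rank-one matrix $F(\zeta_i)$ is positive semidefinite if $\zeta_i<\tau_i$, and negative semidefinite otherwise.

For $J\subseteq\{1,\dots,h\}$, put

$$r_J(z)=\prod_{i\in J}\frac{z-\tau_i}{z-\zeta_i}.$$

Each factor is positive outside the interval bounded by its own pair. Hence $r_JF$ has $h$ simple poles, all with negative semidefinite rank-one residues, and so it has the form (3). The corresponding $\overline\Psi_1$ is positive definite, since all roots of $\det(zI+\overline\Psi_1)$ are negative.

Keeping the nodes and using gains $g_j/r_J(\mu_j)>0$ preserves every $S_j$. For $J\ne\tilde J$, the ratio $r_J/r_{\tilde J}$ is nonconstant, so it generically differs at $\mu_1$ and $\mu_2$. The explanations are thus inequivalent. □

### 5.2 Larger Explanations

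No number of genes gives uniqueness if competitors may be arbitrarily large. Given any model, attach a new hidden row to each existing row by setting

$$\overline\Psi_1=\begin{pmatrix}\Psi_1&\varepsilon I\\\varepsilon I&I\end{pmatrix},\qquad 0<\varepsilon^2<\lambda_{\min}(\Psi_1).$$

Keep the gains, and choose $\bar\mu_j>0$ to solve $\bar\mu_j-\varepsilon^2/(\bar\mu_j+1)=\mu_j$. Marginalizing the new rows returns the original model exactly. Unless all nodes coincide, $\bar\mu_j-\mu_j$ depends on $j$, so the new model is inequivalent.

### 5.3 scRNA-seq Dimensions

Andrew et al. (2025) analyze 288 cells and 167 genes. Here $2n=332$ and $c=289\,(23904-h)_+$. By parts 1 and 3(b), generic explanations are unique up to equivalence **if and only if $h\le23{,}902$**. At this limit, the sequenced cells are about 1.2% of the tissue.

For comparison, diagonalizing $\Psi_1$ writes $(I,S_1^{-1},\dots,S_q^{-1})$ as a partially symmetric tensor with $m+h$ rank-one terms. Kruskal's condition requires $h\le(q-1)/2$. By a parameter count, no generic uniqueness theorem for unstructured decompositions of this format can go beyond $(m+h)(m+q)\le(q+1)m(m+1)/2$.

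| Approach | Hidden cells allowed |
|---|---|
| Fully observed model (Andrew et al., 2025) | 0 |
| Kruskal's condition | at most 83 |
| Hidden effect of less than full rank | at most 287 |
| Generic uniqueness of unstructured tensor decompositions | at most 15,077 |
| Theorem 1 | **23,902, and no more** |

Table 1: Limits on the number of hidden cells when $m=288$ and $q=167$.

## 6 CONCLUSION

We have shown that within-cell and between-cell gene networks remain identifiable when most of a tissue is missing. The required fraction of cells is about $2/q$, and the exact condition for finitely many explanations is $c(m,h)\ge2(q-1)$. Uniqueness is left undecided only at the smallest $m$ satisfying this condition, and there only if equality holds or $3\le m\le q+3$.

These results concern the observed distribution under a generic row matrix. They do not provide error rates from finite samples or an efficient estimator. We also imposed no sparsity on competing explanations, and it would be interesting to know how far sparsity lowers the threshold.
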